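\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\title{Second-Order Cone Representable Convex Hulls for Systems of Block-Separable Quadratic and Multilinear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their work on AC optimal power flow, Kocuk, Dey and Sun proved that the convex hull of one equation $\sum_i a_ix_iy_i=0$ over a box is second-order cone representable (SOCr). Santana and Dey extended this to one quadratic equation over a polytope. We prove a theorem that contains both results and allows arbitrarily many constraints of arbitrarily high degree. The variables are split into blocks, each block carries a quadratic function on a polytope or a multilinear monomial on a box, and the values of these functions must lie in a polyhedron. We show that the convex hull is SOCr under a condition on the edge directions of this polyhedron. The condition always holds if each function is affine on the edges of its domain. In particular, every system of equations $\sum_i a_{ki}x_iy_i=b_k$ over a box has an SOCr hull. For arbitrary quadratic blocks, the condition holds for laminar and polymatroid constraints. We also show that any quadratic block that is not affine on its edges destroys representability when it is suitably coupled with three monomials. Finally, for a fixed number of equations $\sum_i a_{ki}x_iy_i=b_k$ with integer data, we give a representation of pseudo-polynomial size.
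\end{abstract}

\section{Introduction}

\subsection{Approaches to convexifying bounded quadratic sets}

Spatial branch-and-cut methods depend on convex relaxations that exploit variable bounds, and the strongest such relaxation of a set is its convex hull. When the hull is second-order cone representable (SOCr), it can be handled by standard conic solvers. Kocuk, Dey and Sun \cite{KDS} observed that the real and imaginary parts of the non-principal $2\times2$ minor constraints in AC optimal power flow each define a set of the form
\begin{equation}\label{eq:Sa}
\cS_a=\Big\{(x,y)\in\R^N\times\R^N:\ \sum_{i=1}^N a_ix_iy_i=0,\ \underline x\le x\le\overline x,\ \underline y\le y\le\overline y\Big\}.
\end{equation}
They proved that $\conv(\cS_a)$ is SOCr, using a disjunction whose size is exponential in $N$ \cite[Theorem 3.2]{KDS}. Related results fall into three groups.

The first group treats one constraint on a bounded domain. Dey, Santana and Wang \cite{DSW} replaced the equation in \eqref{eq:Sa} by any bipartite bilinear equation. Santana and Dey \cite{SD} then proved that one arbitrary quadratic equation over an arbitrary polytope has an SOCr hull. This is the strongest extension of the theorem of \cite{KDS} known to us, and it is the work closest to ours. Explicit descriptions for a single bounded product are given in \cite{ABP}.

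The second group treats several quadratic inequalities by aggregation \cite{Yildiran,MV,BKK,BDS}. These results do not allow general variable bounds. Indeed, Dey, Han and Wang \cite{DHW} showed that the hull of two bilinear equations over a box can be strictly smaller than the intersection of the hulls of all their aggregations.

The third group treats bounded systems in which the products share variables in a special pattern. Examples are nonnegative rank-one matrices with two linear side constraints or with structured ones \cite{DKS}, and bilinear constraints with a common variable \cite{OY}.

\subsection{Our contributions}

We extend the theorems of \cite{KDS,DSW,SD} from one constraint to systems, and from degree two to arbitrary degree. The systems consist of linear constraints on the values of functions of disjoint groups of variables, as in \eqref{eq:Sa}. Our main result, Theorem \ref{thm:main}, needs no genericity or constraint qualification. It shows that the following sets have SOCr hulls.
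\begin{enumerate}
\item Sets defined over a box by any number of linear equations and inequalities in the products $x_iy_i$. The products may be replaced by variable-disjoint multilinear monomials of any degree, or by variable-disjoint bilinear functions.
\item Sets defined by laminar or polymatroid constraints on the values of arbitrary quadratic functions, each on its own polytope. Multilinear monomials may be included here as well. The case of one function is the theorem of Santana and Dey, which our proof does not use.
\end{enumerate}
We also determine exactly which quadratic blocks can be added to all systems of the first kind: those that are affine on every edge of their polytope. Lastly, for integer data we replace the exponential representation of $\conv(\cS_a)$ by a pseudo-polynomial one.

Section \ref{sec:sets} defines the sets and recalls the results we cite. Section \ref{sec:hulls} states the main theorem, derives its consequences and examines its limits. Section \ref{sec:concl} concludes. The main theorem is proved in Appendix \ref{app}.

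\section{Block-Separable Constraint Systems}\label{sec:sets}

A \emph{box} is a product of compact intervals, which may be single points. For a vector $z$ and an index set $I$ we write $z(I)=\sum_{i\in I}z_i$, and $z_I$ denotes the subvector indexed by $I$. The unit vectors are denoted by $e_i$.

\begin{dfn}
A \emph{block} is a pair $(P,f)$ of one of two kinds:
\begin{enumerate}
\item $P\subseteq\R^n$ is a nonempty polytope and $f$ is a polynomial of degree at most two;
\item $P\subseteq\R^n$ is a box and $f(x)=\kappa x_1x_2\cdots x_n$ with $\kappa\in\R$.
\end{enumerate}
The block is \emph{flat} if $f$ is affine on every edge of $P$, and \emph{curved} otherwise.
\end{dfn}

Monomial blocks are flat. So are quadratics without square terms on a box, and bipartite bilinear functions $x^TQy+\alpha^Tx+\beta^Ty$ on a product of a polytope in $x$ and a polytope in $y$. In a flat block, $f$ is affine on every line parallel to an edge of $P$. For a monomial this is clear, and for a quadratic it holds because the second derivative in a fixed direction is constant.

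Given blocks $(P_i,f_i)$, $i=1,\dots,N$, we put $P=P_1\times\dots\times P_N$ and $f(x)=(f_1(x^1),\dots,f_N(x^N))$. For a polyhedron $W\subseteq\R^N$, we study
\begin{equation}\label{eq:S}
\cS=\{x=(x^1,\dots,x^N)\in P:\ f(x)\in W\}.
\end{equation}
An index or coordinate $i$ is called flat or curved according to its block. The set $\cS_a$ is the case in which $f_i=x_iy_i$ and $W$ is a hyperplane.

A set is SOCr if it is a projection of the solution set of finitely many linear and second-order cone constraints. This class is closed under affine images and preimages, products, finite intersections and Minkowski sums. It contains the convex hull of any finite union of compact SOCr sets, the sublevel sets of convex quadratics, and the hypograph of the geometric mean on $\R^n_+$; see \cite{BN}. We need two further results.

\begin{thm}[{Scheiderer \cite[Theorem 0.1]{Sch}}]\label{thm:plane}
Every closed convex semialgebraic subset of $\R^2$ is SOCr.
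\end{thm}

\begin{thm}[{Averkov \cite{Av}; see \cite[Theorem 2.13]{Sch}}]\label{thm:av}
Let $K$ be a closed convex semialgebraic set and let $X\subseteq K$ be infinite. Suppose that for any two distinct points of $X$ there is an affine function that is nonnegative on $K$, zero at these two points, and positive on the rest of $X$. Then $K$ is not SOCr.
\end{thm}

The second theorem builds on an argument of Fawzi \cite{Fawzi}.

\section{Convex Hulls of Block-Separable Systems}\label{sec:hulls}

\subsection{An edge condition for representability}

We say that an edge of a polytope \emph{moves} coordinate $i$ if that coordinate is not constant on the edge.

\begin{dfn}\label{def:adm}
The polyhedron $W$ is \emph{admissible} for the given blocks if, for every box $B\subseteq\R^N$, each edge of $W\cap B$ that moves a curved coordinate moves at most two coordinates in total.
\end{dfn}

The following is our main result. It is proved in Appendix \ref{app}.

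\begin{thm}\label{thm:main}
If $W$ is admissible, then $\conv(\cS)$ is second-order cone representable.
\end{thm}

\subsection{Analysis of two classes of systems}

\paragraph{Flat blocks with arbitrary coupling.}
If no block is curved, then every polyhedron is admissible.

\begin{cor}\label{cor:flat}
If all blocks are flat, then $\conv(\cS)$ is SOCr for every polyhedron $W$. In particular, for all $m$, $A=(a_{ki})\in\R^{m\times N}$ and $b\in\R^m$, the set
\[
\cS_{A,b}=\Big\{(x,y):\ \sum_{i=1}^Na_{ki}x_iy_i=b_k\ \ (k=1,\dots,m),\ \ \underline x\le x\le\overline x,\ \underline y\le y\le\overline y\Big\}
\]
has an SOCr convex hull.
\end{cor}

For example, any linear inequalities on the products $x_iy_i$ that are found by bound tightening can be added to \eqref{eq:Sa} before convexifying.

\paragraph{Arbitrary blocks with structured coupling.}
Recall that a family of sets is laminar if any two of its members are nested or disjoint.

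\begin{cor}\label{cor:curved}
For arbitrary blocks, $\conv(\cS)$ is SOCr in each of the following cases:
\begin{enumerate}
\item[(a)] $W=\{w: l_I\le w(I)\le u_I\ \text{for all } I\in\mathcal L\}$, where $\mathcal L$ is a laminar family;
\item[(b)] $W$ is a polytope each of whose edges moves at most two coordinates.
\end{enumerate}
\end{cor}

\begin{proof}
We check that $W$ is admissible.

(a) Adding singletons keeps a family laminar. Hence the direction space of a face of $W\cap B$ is defined by equations $d(I)=0$, where $I$ ranges over a laminar family. Subtracting from each equation those of the maximal members properly contained in $I$ gives an equivalent system of the same form with disjoint supports. The solution space is therefore spanned by vectors $e_i$ and $e_i-e_j$. If it is one-dimensional, it is spanned by one of them.

(b) It suffices to show that the stated property survives intersection with one halfspace $w_k\le t$ or $w_k\ge t$. An edge of the intersection either lies in an edge of $W$, or equals $G\cap\{w_k=t\}$ for a two-dimensional face $G$ on which $w_k$ is not constant. In the second case, let $d,d'$ be independent edge directions of $G$. The new edge has direction $d'_kd-d_kd'$. If $d_kd'_k=0$, this is a multiple of $d$ or of $d'$. Otherwise, each of $d,d'$ has at most one nonzero entry besides the $k$-th, and the $k$-th entries cancel.
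\end{proof}

Case (b) includes all polymatroids, whose adjacent vertices differ in at most two coordinates \cite{Topkis}. Thus $\cS$ may be defined by exponentially many nonconvex quadratic constraints. Case (a) goes beyond \cite{SD} even when $\mathcal L$ has one member. It then covers the equation
\[
q(x)+\sum_{i}\kappa_i\prod_{j=1}^{n_i}y_{ij}=b,
\]
where $q$ is any quadratic, $x$ ranges over any polytope, $y$ ranges over any box, and the degrees $n_i$ are arbitrary.

\subsection{Limits of representability}

The next theorem shows that the flatness assumption in Corollary \ref{cor:flat} cannot be dropped for even one block.

\begin{thm}\label{thm:sharp}
For every curved block $(P_1,f_1)$, there are monomial blocks of degrees one, two and three and a line segment $W\subseteq\R^4$ such that $\conv(\cS)$ is not SOCr.
\end{thm}

\begin{proof}
Let $e$ be an edge of $P_1$ on which $f_1$ is not affine. Choose an affine coordinate $t$ on the line through $e$ such that $f_1=\mu+\kappa t^2$ with $\kappa\ne0$, and such that $t=2$ is in the relative interior of $e$. Take the monomials $z$, $y_1y_2$ and $y_3y_4y_5$, with all six variables in $[0,5]$. For a small $\epsilon>0$, let $U=[4-\epsilon,4+\epsilon]$ and
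\[
W=\{(\mu+\kappa u,\ u,\ u+1,\ u):u\in U\}.
\]
Since $e$ is a face of $P_1$, the set $K=\conv(\cS)\cap\{x^1\in e\}$ is the convex hull of the points of $e\times[0,5]^6$ that satisfy
\begin{equation}\label{eq:ex}
z\in U,\qquad t^2=z,\qquad y_1y_2=z+1,\qquad y_3y_4y_5=z.
\end{equation}
It suffices to show that $K$ is not SOCr. For $u\in U$, let $x(u)\in K$ be the point with $z=u$, $t=\sqrt u$, $y_1=y_2$ and $y_3=y_4=y_5$. For $c\in\R^4$, define
\begin{align*}
\lambda_c&=c_0+c_1z+\tfrac{c_2}{2}(y_1+y_2)+\tfrac{c_3}{3}(y_3+y_4+y_5)-t,\\
\phi_c(u)&=c_0+c_1u+c_2\sqrt{u+1}+c_3u^{1/3}-\sqrt u .
\end{align*}
Then $\lambda_c(x(u))=\phi_c(u)$. If $c_2,c_3\ge0$, the arithmetic-geometric mean inequality gives $\lambda_c\ge\phi_c(z)$ on \eqref{eq:ex}.

Given $u_1,u_2\in U$, we require that the divided differences of $\phi_c$ at the four initial segments of the sequence $u_1,u_1,u_2,u_2$ vanish. This is a linear system in $c$ whose coefficients are continuous in $(u_1,u_2)$. For $u_1=u_2=4$, it says that $\phi_c$ and its first three derivatives vanish at $4$. Put $\alpha=8\cdot5^{-3/2}c_2$ and $\beta=\frac{64}{9}\,4^{-5/3}c_3$. Then
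\begin{gather*}
32\,\phi_c''(4)=1-\alpha-\beta,\qquad
32\,\phi_c'''(4)=-\tfrac38+\tfrac3{10}\alpha+\tfrac5{12}\beta,\\
32\,\phi_c^{(4)}(4)=\tfrac{15}{64}-\tfrac3{20}\alpha-\tfrac5{18}\beta .
\end{gather*}
So the system is nonsingular at $(4,4)$, and its solution has $\alpha=\frac5{14}$, $\beta=\frac9{14}$ and $32\,\phi_c^{(4)}(4)=\frac1{448}>0$. By continuity, if $\epsilon$ is small, then for all $u_1,u_2\in U$ there is a solution with $c_2,c_3>0$ and $\phi_c^{(4)}>0$ on $U$. The remainder formula for Hermite interpolation gives, for every $u\in U$,
\[
\phi_c(u)=\tfrac1{24}\phi_c^{(4)}(\xi)\,(u-u_1)^2(u-u_2)^2\qquad\text{for some }\xi\in U.
\]
Hence $\lambda_c\ge0$ on $K$, and $\lambda_c(x(u))=0$ exactly when $u\in\{u_1,u_2\}$. Theorem \ref{thm:av} applies with $X=\{x(u):u\in U\}$.
\end{proof}

The same example shows that ``two'' cannot be replaced by ``three'' in Corollary \ref{cor:curved}(b). Add a fifth block whose function is zero, and use the parallelogram
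\[
\{(\mu+\kappa u,\ u,\ u'+1,\ u',\ u-u'):u,u'\in U\}.
\]
Each of its edges moves three coordinates, and the fifth block forces $u=u'$.

\subsection{Size of the representation}

The representation in Theorem \ref{thm:main} is exponentially large in general, as are those of \cite{KDS,SD}. For $\cS_{A,b}$, the disjunction can be compressed with the standard flow formulation of a dynamic program \cite{MRC}.

\begin{prop}\label{prop:size}
Suppose that the entries of $A$ and the variable bounds are integers of absolute value at most $\Delta$, where $\Delta\ge2$. Then $\conv(\cS_{A,b})$ has a second-order cone representation with $(N\Delta)^{O(m)}$ variables and constraints. In particular, $\conv(\cS_a)$ has one of size polynomial in $N$ and $\Delta$.
\end{prop}

\begin{proof}
Let $(x,y)$ be an extreme point, and let $J$ be the set of indices $i$ for which $(x_i,y_i)$ is not a corner of its rectangle. For each $i\in J$, select one of $x_i,y_i$ that is strictly between its bounds. Once all other variables are fixed, the equations are linear in the selected ones, with columns that are multiples of the columns $A_i$, $i\in J$. Extremality forces these columns to be linearly independent. Thus $|J|\le m$, and the products $\alpha_i=x_iy_i$, $i\in J$, are determined by $J$ and the integer vector $s=\sum_{i\notin J}A_ix_iy_i$. Since $\|s\|_\infty\le N\Delta^3$, there are $(N\Delta)^{O(m)}$ possible pairs $(J,s)$.

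For each pair that occurs, consider the product of the planar sets $\{x_iy_i=\alpha_i\}$, $i\in J$, each taken within its rectangle, with the set of all choices of corners for $i\notin J$ that have sum $s$. These products lie in $\cS_{A,b}$ and cover its extreme points. Each planar factor is a union of at most two segments or hyperbolic arcs, so its hull has a representation of constant size. The choices of corners correspond to the source-sink paths of a layered acyclic network whose nodes record the partial sums. The network has $(N\Delta)^{O(m)}$ arcs, and the hull of the choices is a linear image of its unit flow polytope. The disjunctive formulation of the union over all $(J,s)$ has the stated size.
\end{proof}

\section{Conclusion}\label{sec:concl}

The second-order cone representability of $\conv(\cS_a)$ extends to any number of equations, to monomials of any degree and, under an edge condition on the coupling, to arbitrary quadratic blocks. Two questions are not settled here. First, Theorem \ref{thm:sharp} shows that ``two'' cannot be replaced by ``four'' in Definition \ref{def:adm}, but we do not know whether ``three'' is possible there. Second, our blocks have disjoint variables, so Theorem \ref{thm:main} does not cover two general quadratic equations. In particular, it applies to the real part or the imaginary part of a complex minor, but not to both at once.

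\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app}

We first reduce to a set in which the function values are bounded only from above. We then cover the extreme points of that set by finitely many SOCr subsets. Discarding points that lie inside a feasible segment and covering the rest face by face is the strategy of \cite{KDS,SD}. The new point is that all constraints that remain on a face are restrictions of a few functions in disjoint groups of variables, and they inherit convexity from these functions.

We may split the box of each monomial block along the coordinate hyperplanes and reflect variables. This writes $\cS$ as a finite union of compact sets of the same form. So we assume from now on that \emph{every monomial box lies in the nonnegative orthant}. Admissibility is preserved when $W$ is intersected with a box, and when the signs of $f_i$ and $w_i$ are changed together. In particular, we may assume that $W$ is a polytope.

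\subsection{Reduction to upper bounds}

For a vertex $v$ of $P$, let $T_v$ be the polyhedral cone generated by $P-v$, and let
\[
\cR_v=\{x\in P:\ \exists w\in W \text{ such that } w_i \text{ lies between } f_i(x^i)\text{ and } f_i(v^i)\text{ for all } i\},
\]
where equality is allowed. The next proposition plays the role that splitting an equation into two inequalities \cite{TR} plays in \cite{KDS,SD}.

\begin{prop}\label{prop:vertex}
$\conv(\cS)=\bigcap_v\big(\conv(\cR_v)+T_v\big)$, where $v$ ranges over the vertices of $P$.
\end{prop}

\begin{proof}
The inclusion $\subseteq$ holds because $\cS\subseteq\cR_v$. For the converse, let $c$ be any vector and let $v$ be a vertex that minimizes $c^Tx$ over $P$. Then $c$ is nonnegative on $T_v$, and each $v^i$ minimizes $(c^i)^Tx^i$ over $P_i$. Let $x\in\cR_v$, with $w$ as in the definition. By the intermediate value theorem, the segment $[x^i,v^i]$ contains a point $\hat x^i$ with $f_i(\hat x^i)=w_i$. Then $\hat x\in\cS$ and $c^T\hat x\le c^Tx$. So the right-hand side is empty if $\cS$ is empty, and otherwise it satisfies every linear inequality that is valid for the compact set $\conv(\cS)$.
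\end{proof}

The set $\cR_v$ is the union over $\sigma\in\{-1,1\}^N$ of the compact sets
\[
\{x\in P:\ \exists w\in W\text{ such that } \sigma_if_i(x^i)\le\sigma_iw_i\le\sigma_if_i(v^i)\text{ for all }i\}.
\]
After changing signs and absorbing the constant upper bounds into $W$, each of them has the form
\begin{equation}\label{eq:R}
\cR=\{x\in P:\ f(x)\le w\text{ for some }w\in W\},
\end{equation}
where $W$ is an admissible polytope. It therefore suffices to prove that $\conv(\cR)$ is SOCr. We call a vector $w$ as in \eqref{eq:R} a \emph{witness} for $x$.

\subsection{Structure at an extreme point}

Fix an extreme point $\bar x$ of $\conv(\cR)$. Let $F=F_1\times\dots\times F_N$ be the face of $P$ that contains $\bar x$ in its relative interior, and let $J=\{i:\dim F_i\ge1\}$. If $J$ is empty, then $\bar x$ is one of the finitely many vertices of $P$. Assume that $J$ is nonempty.

Every witness $w$ for $\bar x$ satisfies
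\begin{equation}\label{eq:tight}
w_i=f_i(\bar x^i)\qquad\text{for all }i\in J,
\end{equation}
since otherwise $\bar x^i$ could be moved slightly in two opposite directions within $F_i$. Hence every witness lies in
\[
W_F=\{w\in W:\ w_i\in f_i(F_i)\text{ for } i\in J,\ \ w_i\ge f_i(\bar x^i)\text{ for } i\notin J\}.
\]
This is the intersection of $W$ with a box, and it depends only on $F$. Fix a witness $\bar w$. Let $G$ be the face of $W_F$ that contains $\bar w$ in its relative interior, and let $L$ be the direction space of $G$.

\begin{prop}\label{prop:L}
Let $d\in L$. Then $d_J=0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d_J\ge0$;
\item[(b)] $d_i=0$ for every curved $i\in J$.
\end{enumerate}
\end{prop}

\begin{proof}
For small $|t|$ we have $\bar w+td\in W_F$. In case (a), this vector is a witness for $\bar x$ when $t>0$, and \eqref{eq:tight} gives $d_J=0$.

In case (b), choose an edge direction $u^i$ of $F_i$ for each flat $i\in J$. Then $f_i(\bar x^i+tu^i)=f_i(\bar x^i)+ts_i$ for some $s_i$, and $s_i\ne0$ because $\bar x$ is extreme. Replace each such $\bar x^i$ by $\bar x^i+t(d_i/s_i)u^i$. For small $t$ of either sign, the resulting point lies in $P$ and has the witness $\bar w+td$. By extremality, all these $d_i$ are zero.
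\end{proof}

By part (a) and Stiemke's theorem of the alternative, there is a strictly positive $a\in\R^J$ with $a^Td_J=0$ for all $d\in L$. We fix one such vector for each pair $(F,G)$, and put
\[
g_i=a_if_i,\qquad g(x)=(g_i(x^i))_{i\in J},\qquad H=\{(a_iw_i)_{i\in J}:w\in G\}.
\]
The point $g(\bar x)$ is the image of $\bar w$, so it lies in the relative interior of the polytope $H$. The definition of $W_F$ shows that
\begin{equation}\label{eq:dom}
x\in F\ \text{ and }\ g(x)\le z\ \text{ for some } z\in H\quad\Longrightarrow\quad x\in\cR .
\end{equation}

Every edge of $H$ is parallel to the image of an edge direction $d$ of $G$ with $d_J\ne0$. By Proposition \ref{prop:L}(b), $d$ has a nonzero curved entry. By admissibility, it has at most two nonzero entries. Since $a^Td_J=0$, \emph{every edge of $H$ is parallel to some $e_i-e_j$}.

Join $i,j\in J$ whenever $H$ has an edge parallel to $e_i-e_j$, and call the connected components of this graph \emph{classes}. The edge directions span the direction space of $H$, so this space is
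\begin{equation}\label{eq:dir}
\{d\in\R^J:\ d(C)=0\text{ for every class }C\}.
\end{equation}
In particular, \emph{a class contains at most one flat index}. Indeed, if $i\ne j$ were flat indices in one class, then $e_i-e_j$ would be the image of a vector of $L$ that contradicts Proposition \ref{prop:L}(b).

For a nonempty subset $I$ of a class, define
\[
\rho(I)=\max_{z\in H}z(I),\qquad F_I=\prod_{i\in I}F_i,\qquad \Phi_I(x)=\sum_{i\in I}g_i(x^i)-\rho(I).
\]
We regard $\Phi_I$ as a function of $x^I=(x^i)_{i\in I}\in\aff F_I$. Clearly $\Phi_I(\bar x)\le0$. For a class $C$, \eqref{eq:dir} gives $z(C)=\rho(C)$ for all $z\in H$, and so $\Phi_C(\bar x)=0$.

The first part of the next proposition is the greedy argument of Edmonds \cite{Edmonds}. The connection between edges that move at most two coordinates and scaled base polyhedra is developed in \cite{FMTK}.

\begin{prop}\label{prop:class}
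The functions $\Phi_I$ have the following properties.
\begin{enumerate}
\item[(a)] If $x\in F$ and $\Phi_I(x)\le0$ for every nonempty subset $I$ of every class, then $x\in\cR$.
\item[(b)] If $I$ is a nonempty subset of a class $C$, then there are points $\hat x^j\in F_j$, $j\in C\setminus I$, such that $\Phi_I(x^I)=\Phi_C(x^I,\hat x^{C\setminus I})$ for all $x^I\in\aff F_I$.
\item[(c)] If $C$ is a class, then there is no nonzero $u$ parallel to $F_C$ such that $\Phi_C(\bar x^C+tu)\le0$ for all sufficiently small $|t|$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By \eqref{eq:dom} and separation, it suffices to show that $c^Tg(x)\le\max_{z\in H}c^Tz$ for every $c\in\R^J_+$. Choose $c'$ with distinct entries such that $c_i>c_j$ implies $c'_i>c'_j$, and let $z^*$ be a vertex of $H$ that maximizes $c'$. Every edge leaves $z^*$ in a direction $e_j-e_i$, where $i$ and $j$ lie in one class and $c'_j<c'_i$, so that $c_j\le c_i$. For a nonempty level set $I=\{i\in C:c_i\ge\tau\}$ of a class $C$, the sum $z(I)$ does not increase along any of these edges. Hence $z^*(I)=\rho(I)\ge\sum_{i\in I}g_i(x^i)$. The vector $c$ is a nonnegative combination of indicator vectors of such level sets, and so $c^Tg(x)\le c^Tz^*$.

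(b) Choose $z\in H$ with $z(I)=\rho(I)$. By the definition of $W_F$, we have $z_j=g_j(\hat x^j)$ for some $\hat x^j\in F_j$. Then $\rho(C)=z(C)=\rho(I)+\sum_{j\in C\setminus I}g_j(\hat x^j)$, which gives the identity.

(c) Suppose that $u$ exists, and let $x(t)$ be $\bar x$ with $\bar x^C$ replaced by $\bar x^C+tu$. Define $z(t)\in\R^J$ by
\[
z_i(t)=g_i(x^i(t))-\frac{\Phi_C(x(t))}{|C|}\quad(i\in C),\qquad z_i(t)=g_i(\bar x^i)\quad(i\in J\setminus C).
\]
By \eqref{eq:dir}, $z(t)\in\aff H$, and $z(t)\to g(\bar x)$ as $t\to0$. So for small $|t|$ we have $x(t)\in F$, $z(t)\in H$ and $g(x(t))\le z(t)$. Then $x(t)\in\cR$ by \eqref{eq:dom}, which contradicts the extremality of $\bar x$.
\end{proof}

\subsection{Covering the extreme points}

\begin{prop}\label{prop:cover}
For each class $C$, there is a finite union $E_C$ of compact SOCr sets, depending only on $F$, $G$ and $C$, such that
\[
\bar x^C\in E_C\subseteq D_C:=\{x^C\in F_C:\ \Phi_I(x)\le0\text{ for all nonempty } I\subseteq C\}.
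\]
\end{prop}

\begin{proof}
\emph{Case 1: $\Phi_C$ has degree at most two on $\aff F_C$.}
Write $\Phi_C(\bar x^C+u)=\ell(u)+q(u)$, where $\ell$ is linear and $q$ is a quadratic form. By Proposition \ref{prop:class}(c), $q$ is positive definite on the kernel of $\ell$. Thus the quadratic form $(\tau,u)\mapsto\tau\ell(u)+q(u)$ is nonnegative on the subspace $\{\ell(u)=0\}$, whose codimension is at most one. So the form has at most one negative eigenvalue. Diagonalizing it and setting $\tau=1$, we obtain
\[
\Phi_C=\|M\|^2-\lambda^2
\]
for an affine map $M$ and an affine function $\lambda$, which may be zero. By Proposition \ref{prop:class}(b), every $\Phi_I$ with $I\subseteq C$ has the same form $\|M_I\|^2-\lambda_I^2$. The inequality $\Phi_I\le0$ is then the disjunction of the two second-order cone constraints $\|M_I\|\le\lambda_I$ and $\|M_I\|\le-\lambda_I$. Hence we can take $E_C=D_C$.

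\emph{Case 2: $\Phi_C$ has degree at least three on $\aff F_C$.}
Then some $k\in C$ is a monomial block with $g_k=-\kappa y_1\cdots y_p$ on $\aff F_k$, where $\kappa\ne0$, $p\ge3$, and $y_1,\dots,y_p$ are the variables that are not fixed on $F_k$. Their values $\bar y_j$ at $\bar x$ are positive. The other blocks of $C$ are curved, and hence quadratic. We apply Proposition \ref{prop:class}(c) three times.

First, $\kappa>0$. Otherwise $g_k(\bar x^k)>0$, and replacing $(\bar y_1,\bar y_2)$ by $((1+t)\bar y_1,(1-t)\bar y_2)$ multiplies this value by $1-t^2$. This keeps $\Phi_C\le0$, which is impossible.

Second, each $g_i$ with $i\in C\setminus\{k\}$ is strictly convex on $\aff F_i$. Otherwise its quadratic part is nonpositive in some nonzero direction. We could move $x^i$ in this direction and change $y_1$ at the rate that cancels the linear term. This again keeps $\Phi_C\le0$.

We may therefore write $g_i=\mu_i+\|M_i(x^i)\|^2$, where $M_i$ is an affine bijection from $\aff F_i$ onto $\R^{\dim F_i}$. For $k\in I\subseteq C$, we then have
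\[
\Phi_I=r_I^2+\beta_I-\gamma(y)^p,\qquad r_I=\Big(\sum_{i\in I\setminus\{k\}}\|M_i(x^i)\|^2\Big)^{1/2},\qquad \gamma(y)=(\kappa y_1\cdots y_p)^{1/p}
\]
on $F_I$, with constants $\beta_I$. Proposition \ref{prop:class}(b) gives
\begin{equation}\label{eq:beta}
\beta_I=\beta_C+\sum_{j\in C\setminus I}\|M_j(\hat x^j)\|^2\ \ge\ \beta_C .
\end{equation}
Put $\theta=p/(p-2)$ and $h_I(r)=(r^2+\beta_I)^{1/p}$. Wherever $r^2+\beta_I>0$, we have
\begin{equation}\label{eq:h}
h_I''(r)=\frac2p\,(r^2+\beta_I)^{1/p-2}\Big(\beta_I-\frac{r^2}{\theta}\Big).
\end{equation}
Let $\bar r=r_C(\bar x)$. Since $\Phi_C(\bar x)=0$, we have $\bar r^2+\beta_C=\gamma(\bar y)^p>0$.

Third, we claim that $\bar r^2\le\theta\beta_C$. Suppose not. Then $\bar r>0$, because $\bar r=0$ would give $\beta_C>0$. Also $h_C''(\bar r)<0$ by \eqref{eq:h}. Consider the line through $\bar x^C$ given by
\[
M_i(x^i(t))=(1+t)M_i(\bar x^i)\quad(i\in C\setminus\{k\}),\qquad y(t)=\Big(1+t\,\frac{\bar r\,h_C'(\bar r)}{h_C(\bar r)}\Big)\bar y .
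\]
The function $\gamma$ is positively homogeneous of degree one, $\gamma(\bar y)=h_C(\bar r)$, and $h_C$ is concave near $\bar r$. So for small $|t|$,
\[
\gamma(y(t))=h_C(\bar r)+t\bar r\,h_C'(\bar r)\ \ge\ h_C((1+t)\bar r).
\]
This says that $\Phi_C\le0$ along the line near $\bar x^C$, a contradiction.

The claim and $\bar r^2+\beta_C>0$ imply $\beta_C>0$. Let $r^*=\sqrt{\theta\beta_C}$ and
\[
E_C=D_C\cap\{r_C\le r^*\}.
\]
This compact set contains $\bar x^C$, and it remains to show that it is SOCr. The inequality $r_C\le r^*$ is a second-order cone constraint. If $k\notin I$, then $\Phi_I$ is a convex quadratic. If $k\in I$, then $h_I$ is increasing on $[0,r^*]$, and it is convex there by \eqref{eq:beta} and \eqref{eq:h}. Given $r_I\le r_C\le r^*$, the inequality $\Phi_I\le0$ holds if and only if there are $r,s\in\R$ with
\[
r_I\le r,\qquad s\le\gamma(y),\qquad (r,s)\in K_I:=\{(r,s):0\le r\le r^*,\ h_I(r)\le s\}.
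\]
The first condition is a second-order cone constraint, and the second is the hypograph of a geometric mean. The set $K_I$ is closed, convex and semialgebraic, so it is SOCr by Theorem \ref{thm:plane}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Propositions \ref{prop:class}(a) and \ref{prop:cover}, the set
\[
E(F,G)=\prod_{i\notin J}F_i\times\prod_{C}E_C
\]
contains $\bar x$, is contained in $\cR$, and is a finite union of compact SOCr sets. There are finitely many pairs $(F,G)$. The sets $E(F,G)$ that arise from extreme points, together with the vertices of $P$ that lie in $\cR$, therefore form a finite family of subsets of $\cR$ that covers all extreme points of the compact set $\conv(\cR)$. Hence $\conv(\cR)$ is the convex hull of their union, and it is SOCr. It follows that each $\conv(\cR_v)$ is SOCr, and so is $\conv(\cS)$ by Proposition \ref{prop:vertex}.
\end{proof}

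\end{document}
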